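# Drift exploration against opponents that watch the explorer

Claude

*Autonomous unpublished manuscript*

**Abstract** A learner facing a switching opponent has to keep probing, because a new strategy may be invisible along the current best response. The opponent, however, sees the probes. We study opponents that choose their switches from the play, which they observe with a lag of $d$ rounds. The learner knows $d$ and the horizon $T$, but not the expected number $L$ of switches. Regret is measured against the best response to the strategy actually in force.

For finite episodic games, suppose the learner may incur regret $B\ge\sqrt T$ against stationary opponents. We show that the best worst-case guarantee against $L$ switches is
$$B+\sqrt{LT}+\min\{LT/B,\ T/(Bd)^{1/3},\ T\},$$
up to factors polynomial in the size of the game and in $\log T$.

For play without restarts, against opponents that reply to the learner's last $h$ actions, we find a sharp threshold. If $d\ge 2h-1$, regret $(L+1)^{1/3}T^{2/3}$ is attainable up to the same factors, and the exponent $1/3$ is optimal when also $d\le 2^{h-1}-2$. If $d\le 2h-2$, no learner has sublinear regret against all opponents with sublinearly many switches. All lower bounds hold in the prisoner's dilemma.

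**Keywords** Drift exploration · Switching strategies · Adaptive opponents · Dynamic regret · Repeated games

## 1 Introduction

An agent that has learned to defect against Bully will never notice that its opponent has turned into Tit-for-Tat (TFT), since both answer defection with defection. Hernandez-Leal et al. [13] proposed *drift exploration* as the remedy for this shadowing. Their algorithm R-max# revisits whatever it has not checked for $\tau$ rounds. They were motivated by environments that are strategic as well as changing, observed that exploration can itself provoke a switch, and left open how to learn $\tau$ from experience.

These two concerns interact. A learner can only tune its exploration to the switches it notices, and an opponent that sees the probes can arrange for its switches to go unnoticed.

Existing theory covers two extremes. If the switches are fixed in advance, ignorance of their number costs essentially nothing [4, 18]. If the opponent reacts instantly, the optimal rate cannot be attained without that knowledge [16]. We consider the range in between, in which the opponent reacts after $d$ rounds, and obtain two results.

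1. **Episodic games.** We determine the whole trade-off between regret against stationary opponents and regret against switching ones, for every known lag (Theorems 1 and 3). For $d\ge1$, one algorithm attains $\sqrt{LT}+T^{3/4}d^{-1/4}$ for all $L$ at once, and the additive term is optimal. A single round of lag therefore suffices for sublinear regret whenever $L=o(T)$.
2. **Play without restarts.** Against opponents that reply to the learner's last $h$ actions, such a guarantee is available for all games exactly when $d\ge2h-1$. We also find the optimal exponent for $2h-1\le d\le2^{h-1}-2$ (Theorems 2 and 4).

These rates omit factors polynomial in the size of the game and in $\log T$.

Both algorithms ask the same question twice before the opponent can react, and use the correlation of the answers to set their exploration rate. The main lower bound is an opponent that, with few switches, removes almost all evidence of change other than these short-range correlations.

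Section 2 reviews earlier work and Sect. 3 gives the model. Section 4 describes the algorithms, Sect. 5 analyzes them, Sect. 6 proves the lower bounds, and Sect. 7 concludes.

## 2 Related work

### 2.1 Multi-armed bandits and single-agent RL

For bandits with a known number of switches, the optimal regret has order $\sqrt{LT}$ [3, 12]. Restarts tuned to $L$ give $L^{1/3}T^{2/3}$ in communicating MDPs [14]. When the switches are fixed in advance, $\sqrt{LT}$ is attainable without knowing $L$, both in bandits [4] and in episodic MDPs [18]. Zhang [19] recently proved the analogous result for arbitrary oblivious losses. Earlier tuning by a second bandit algorithm paid an additional $T^{3/4}$ [6].

These results for unknown $L$ assume an oblivious opponent. Restarting an optimal one every $d$ rounds gives $\sqrt{LT}+T/\sqrt d$ in our model, which is linear for constant lag.

### 2.2 Adaptive opponents

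The closest work is that of Marinov and Zimmert [16]. For bandits against a fully adaptive adversary they establish the trade-off $B+LT/B$, where $B$ is the regret to the best fixed arm. Qian and Wei [17] extend the lower bound to deterministic losses. Our episodic result at $d=0$ is a version of theirs, and we borrow their device of advancing the opponent's clock with the learner's probes. What is new here concerns positive lag and play without restarts.

Adversaries with delayed observations also appear in coding theory [8]. Our benchmark is the "perfect agent" of [13], which differs from the counterfactual benchmark of policy regret [2].

### 2.3 Techniques

We use inverse gap weighting [1] over a policy cover [9], an adaptive window in the style of Lepski [15], and tests at all dyadic lengths [4, 18]. Doubling a rate on accumulated evidence appears in [19]. Estimating a squared error by products of residuals is used for model selection in [10]. The tree behind our lower bound is that of the multi-scale random walk of Dekel et al. [7].

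## 3 Background

There is a set $\mathcal X$ of $N$ *situations* and a set of $K$ *replies*. A strategy $P$ of the opponent gives a distribution $P(x)$ over replies for each situation $x$. The learner knows the rules of the game and sees the replies.

### 3.1 Two forms of interaction

*Episodic games.* A round is one play of a finite-horizon game from a fixed initial state, such as one negotiation. Situations are state-action pairs. The state includes the step number, so no situation occurs twice in a round. A situation and its reply determine a reward and the next state, and the total payoff of a round lies in $[0,1]$. Every tabular finite-horizon MDP with finitely many reward values can be put in this form.

We write $V_P(\pi)$ for the value of a policy $\pi$, $V_P^*$ for the optimal value, and $\mu^P_\pi(x)$ for the probability of visiting $x$.

*Memory-$h$ games.* A round is one action, out of at least two, followed by one reply. Play never restarts. As in [5], the situation is the word formed by the learner's last $h$ actions; we include the current one. The payoff is a function of the word and the reply, lies in $[0,1]$, and has mean $r_P(x)$.

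Words are the edges of the de Bruijn graph whose vertices are the words of length $h-1$, and play is a walk in this graph. The best long-run payoff $V^*_P$ is the largest average of $r_P$ over a simple cycle.

### 3.2 Opponents that react

**Definition 1** An opponent has *lag* $d$ if its strategy $P_t$ in round $t$ is a function of its private coins and of the history through round $t-1-d$. Let $S$ be the number of rounds $2\le t\le T$ with $P_t\ne P_{t-1}$. An *$(L,d)$-opponent* has lag $d$ and $\mathbb E S\le L$. The learner's regret is
$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\big(V^*_{P_t}-\text{payoff in round }t\big).$$

We assume $T\ge4$ and $0\le d<T$. Lag $0$ is full adaptivity and lag $T-1$ is obliviousness. A *segment* is a maximal interval without a switch. With the convention $1/0=\infty$, put
$$\Phi(B,L,d)=\sqrt{LT}+\min\Big\{\frac{LT}{B},\ \frac{T}{(Bd)^{1/3}},\ T\Big\}.$$

### 3.3 Test scenario

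In the prisoner's dilemma of [13], the learner receives 1 for defecting (D), plus 3 if the opponent cooperates (C). We book the opponent's answer to a move in the round of that move, and take all actions before round 1 to be D. Dividing by 4 puts the payoffs in $[0,1]$.

The mixture $\mathrm{TFT}_p\mathrm{Bully}_{1-p}$ answers D with D, and answers C with C with probability $p$. Against it, D is worth 1 and reveals nothing, while C is worth $3p$. This is an episodic game with one step per round.

## 4 Audited drift exploration

Both algorithms run in *phases*, each with a fixed model $\hat P$. Consecutive phases with the same exploration rate $\rho$ form a *stage*. Hats denote quantities computed under $\hat P$. Put
$$m=\lceil\log_2T\rceil,\qquad \iota=4\ln(4NKT),\qquad \kappa=64(m+1)(NK)^2\iota .$$

At the start of a phase, $\hat P(x)$ is chosen within sup-norm distance $\sqrt{\iota/i}$ of the empirical distribution of the last $i$ replies at $x$, simultaneously for all $i\le i^*$. Here $i^*\ge0$ is as large as possible.

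### 4.1 Episodic games

Let $\hat\Delta(\pi)=\hat V^*-\hat V(\pi)$. For each *level* $l=0,\dots,m$ and each $x$, let $\pi_{x,l}$ maximize $\hat\mu_\pi(x)$ subject to $\hat\Delta(\pi)\le2^{-l}$. The policy $\pi_l$ draws $x$ uniformly and follows $\pi_{x,l}$.

Let $\varepsilon_l=\max\{2^{-l},\rho\}$. Set $q_l=\rho/((m+1)\varepsilon_l)$ for $l<m$, and give the remaining probability to $q_m$. Then
$$q_l\ge\frac{\rho}{(m+1)\varepsilon_l},\qquad \sum_lq_l\varepsilon_l\le2\rho. \tag{1}$$
Let $w=2^J$ be the largest power of two not exceeding $\min\{d+1,\rho^{-2}\}$, and let $\nu_l=9\kappa\iota(1+\sqrt{q_lT/w})$.

**Algorithm 1** (input $T,d,B$). Start with $\rho=B/T$ and repeat:

1. Begin a phase and compute $\hat P,\pi_0,\dots,\pi_m$. The *window* of the phase is the next $w$ rounds. For each $j=0,\dots,J$, cut the window into *blocks* of length $2^j$. When a block starts, draw its level from $q$. The block of length $w$ is the *top block*.
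2. In each round, select uniformly one of the $J+1$ blocks containing it, and play the policy of that block's level.
3. The phase is *refuted*, and ends at once, if for some $x$ and $i$ the last $i$ replies at $x$ all belong to this phase and their empirical distribution is farther than $3\sqrt{\iota/i}$ from $\hat P(x)$ in sup norm. Otherwise the phase ends with its window.
4. Let $\xi_t(x,o)=\mathbf 1\{\text{the reply at }x\text{ is }o\}-\hat P(x,o)$ if round $t$ selects the top block and visits $x$, and $0$ otherwise. The *score* of the phase is
$$\frac4w\Big\langle\sum_{t\in\text{first half}}\xi_t,\ \sum_{t\in\text{second half}}\xi_t\Big\rangle,$$
clipped to $[-3\kappa,3\kappa]$. It is $0$ if the phase is refuted or $w=1$. Add it to the counter $W_l$ of the top block's level.
5. Suppose $\rho<1/2$. If the stage has at least $\rho^2T$ refuted phases, or some $W_l>\rho^2T+\nu_l$, double $\rho$ and begin a new stage with all counters at zero.

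### 4.2 Memory-$h$ games

The *gap* of a walk is the sum of $\hat V^*-\hat r(y)$ over its edges $y$. Cycles have nonnegative gap. Let $\Gamma_x$ be a simple cycle through $x$ of least gap $g_x$. Since $x$ lies on a closed walk of length $h$, we have $g_x\le h$. Let $\varepsilon_x=\min\{1,\max\{g_x,\rho\}\}$.

**Algorithm 2** (input $T$). Start with $\rho=T^{-1/3}$ and repeat:

1. Begin a phase and compute $\hat P$. Its *schedule* is as follows: for each word $x$ in turn, walk to $\Gamma_x$ in at most $h$ moves and go around it $\lceil1/\varepsilon_x\rceil$ times.
2. Before each scheduled move, insert an *audit* with probability $\rho$. Draw a word $x$ uniformly and play it twice, recording the replies $o,o'$ at the ends of the two copies. Then repeat the $h$ actions that preceded the audit. Add $\langle\mathbf 1_o-\hat P(x),\mathbf 1_{o'}-\hat P(x)\rangle$ to a counter $W$.
3. When the schedule is complete, if $\rho<1/2$ and $W>7\iota\rho^2T$, double $\rho$ and begin a new stage with $W=0$.

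### 4.3 Running example and practical considerations

Suppose the opponent of Sect. 3.3 redraws $p$ uniformly from $\{0,1/2\}$ whenever it sees a C. Isolated probes then look exactly like the stationary strategy $p=1/4$, although cooperation is profitable half of the time. With lag 1, two consecutive probes can meet the same draw. Their replies have covariance $1/16$, and this is what the scores measure.

Both algorithms run in time polynomial in $N$, $K$ and $T$, using linear programs and shortest paths. A lower bound on the lag suffices, since an opponent with lag $d$ also has every smaller lag.

## 5 Regret of audited drift exploration

We assume that the game, the horizon and the lag are known. We assume nothing about the size or spacing of the switches. The symbol $\lesssim$ hides a factor polynomial in $N$, $K$ and $\ln T$.

**Theorem 1** *Let $\sqrt T\le B\le T$. In an episodic game, for every $L$ and every $(L,d)$-opponent, Algorithm 1 satisfies*
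$$\mathrm{Reg}\lesssim B+\Phi(B,L,d).$$

**Theorem 2** *Let $d\ge2h-1$. In a memory-$h$ game, for every $L$ and every $(L,d)$-opponent, Algorithm 2 satisfies*
$$\mathrm{Reg}\lesssim(L+1)^{1/3}T^{2/3}.$$

The proofs follow four lemmas. In outline, the rate doubles only if there have been about $\rho^2T$ switches, so exploration is always affordable. While the rate does not double, the scores certify that little is being missed.

We always condition on the opponent's coins. By the lag assumption, **the strategies in a window are then determined before the window starts**. Put $P_t=P_T$ for $t>T$. We let Algorithm 1 finish its last phase, which can only increase its regret and uses at most $2T$ rounds.

We use Freedman's inequality [11] in the following form. If martingale differences are bounded by $b$ and have total conditional variance at most $v$, then with probability at least $1-2e^{-\iota}$ all partial sums are at most $\sqrt{2v\iota}+\frac23b\iota$ in absolute value.

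For phase $k$, let $n_k(x)$ count the replies at $x$ during the phase. Let $c_k(x)$ count the earlier replies at $x$ in the segment containing the phase's first round. Put $U_k=1$ if the phase is refuted or contains a switch. Otherwise put
$$U_k=\min\Big\{1,\sum_x\frac{n_k(x)}{c_k(x)+1}\Big\}.$$

**Lemma 1** *For either algorithm, with probability at least $1-T^{-6}$, we have $\sum_kU_k\lesssim S+1$, and the strategy $P$ at the start of each phase $k$ satisfies*
$$\|P(x)-\hat P(x)\|_\infty^2\le\frac{8\iota}{c_k(x)+1}\quad\text{for all }x. \tag{2}$$

*Proof* By the Azuma–Hoeffding inequality and a union bound, with the stated probability every run of $i$ consecutive replies at a situation has empirical distribution within $\sqrt{\iota/i}$ of the average of their laws.

If $c=c_k(x)\ge1$, then $P(x)$ meets the first $c$ constraints defining $\hat P(x)$. Hence $i^*\ge c$ and $\|P(x)-\hat P(x)\|_\infty\le2\sqrt{\iota/c}$. This gives (2), which is trivial for $c=0$.

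Suppose a phase without a switch is refuted by $i$ replies at $x$. Then $c=0$ or $3\sqrt{\iota/i}<\sqrt{\iota/i}+2\sqrt{\iota/c}$, so $n_k(x)\ge c+1$. Since $\min\{1,u\}\le\log_2(1+u)$, every phase without a switch satisfies
$$U_k\le\sum_x\log_2\frac{c_k(x)+n_k(x)+1}{c_k(x)+1}.$$
Over the phases inside one segment, this sums to at most $N\log_2(2T+1)$. At most $S$ phases contain a switch. ∎

The next three lemmas concern Algorithm 1. For the strategy $P$ in force, put
$$\delta(\pi)=\sum_x\mu^P_\pi(x)\|P(x)-\hat P(x)\|_1,\qquad \delta_l=\delta(\pi_l),\qquad z_l=\delta_l\,\mathbf 1\{\delta_l\ge\varepsilon_l/(2N)\}.$$
We have $\delta_l^2\le4N^2\le\kappa$. By (1),
$$z_l>0\quad\Longrightarrow\quad 1/\delta_l\lesssim q_l/\rho. \tag{3}$$

**Lemma 2** *For every level $j$, $V^*_P-V_P(\pi_j)\le3\varepsilon_j+2N\sum_lz_l$.*

*Proof* Write $e(x)=\|P(x)-\hat P(x)\|_1\le2$. Couple the plays of $\pi$ under $P$ and $\hat P$ until their replies first differ. Their total variation distance is at most $\delta(\pi)/2$, and also at most $\frac12\sum_x\hat\mu_\pi(x)e(x)$. The first bound gives $\hat\mu_\pi(x)e(x)\le2\delta(\pi)$.

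Let $\pi^*$ be optimal for $P$, and let $l$ be the largest level with $\hat\Delta(\pi^*)\le2^{-l}$. Then $\hat\Delta(\pi^*)\ge\varepsilon_l/2-\rho$, because $2^{-m}\le\rho$. Since $\hat\mu_{\pi^*}(x)\le\hat\mu_{\pi_{x,l}}(x)$,
$$V_P^*-\hat V^*\le\tfrac12\sum_x\hat\mu_{\pi_{x,l}}(x)e(x)-\hat\Delta(\pi^*)\le N\delta_l-\hat\Delta(\pi^*)\le\rho+Nz_l .$$
Finally, $\hat V^*-V_P(\pi_j)\le\varepsilon_j+\delta_j/2\le2\varepsilon_j+z_j$, and $\rho\le\varepsilon_j$. ∎

If a phase is refuted, we imagine *completing* its window with fresh randomness, the same model and the same opponent strategies. This has no effect on the actual play.

**Lemma 3** *Consider a block of length $n$ containing no switch. Condition on the history at its start and on its level $l$.*

*(a) If $n\delta_l^2>\kappa$, the phase is refuted within the block with probability at least $1-T^{-4}$.*

*(b) If it is the top block, $w\delta_l^2\le\kappa$, and (2) holds, then $\mathbb EU_k\ge w\delta_l^2/(4\kappa)$.*

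*(c) If it is the top block, $w\delta_l^2\le\kappa$, and $w\ge2$, then the mean score of the completed window is within $T^{-4}$ of a number $v$ with $w\delta_l^2\lesssim v\le w\delta_l^2$.*

*Proof* There is a situation $x$ such that $e=\|P(x)-\hat P(x)\|_\infty$ satisfies $\mu^P_{\pi_l}(x)e\ge\delta_l/(NK)$. Let $A$ count the visits to $x$ in those rounds of the completed block that select this block. It is binomial with mean $n\mu^P_{\pi_l}(x)/(J+1)$, so
$$e^2\,\mathbb EA\ge\frac{n\delta_l^2}{(m+1)(NK)^2}=\frac{64\iota\, n\delta_l^2}{\kappa}. \tag{4}$$

(a) By Chernoff's bound, $A>32\iota/e^2$ except with probability $\exp(-8\iota)$. The total number $i\ge A$ of replies at $x$ in the block then satisfies $\sqrt{\iota/i}<e/4$. Except with probability $2KT\exp(-2\iota)$, their empirical distribution is within $\sqrt{\iota/i}$ of $P(x)$. It is then farther than $3\sqrt{\iota/i}$ from $\hat P(x)$.

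(b) Put $a=c_k(x)+1$. Then $U_k\ge\min\{1,A/a\}\ge1-\exp(-A/a)$. The binomial moment generating function gives
$$\mathbb EU_k\ge1-\exp\big(-\mathbb EA/(2a)\big)\ge\tfrac14\min\{1,\mathbb EA/a\}.$$
By (2) and (4), $\mathbb EA/a\ge w\delta_l^2/\kappa$.

(c) In the completed window the $\xi_t$ are independent with a common mean $g$, where $\|g\|_1=\delta_l/(J+1)$. The unclipped score has mean $v=w\|g\|_2^2$, which obeys the stated bounds.

Except with probability $4NK\exp(-2\iota)$, every coordinate of both half-sums is within $\sqrt{\iota w/2}$ of its mean. The unclipped score is then at most $2w\delta_l^2+4NK\iota\le3\kappa$ in absolute value. Its absolute value never exceeds $NKT$, so clipping changes the mean by at most $T^{-4}$. ∎

Fix a stage and a level $l$. Call a phase *quiet* if its window contains no switch and $w\delta_l^2\le\kappa$. Let $X_l$ be the sum of $w\delta_l^2$ over the quiet phases of the stage.

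**Lemma 4** *With probability $1-O(1/T)$, the following hold for all levels and all stages with $\rho<1/2$.*

*(a) $q_lX_l\lesssim S+1$.*

*(b) If the stage ends by doubling, then $\rho^2T\lesssim S+1$.*

*(c) If $d\ge1$, then $q_lX_l\lesssim\rho^2T+\sqrt{q_lT/w}+q_lS$.*

*Proof* Let $\mathbb E_k$ denote expectation given the start of phase $k$. Since $U_k\in[0,1]$, we have $\mathbb E_k\exp(-U_k)\le\exp(-\mathbb E_kU_k/2)$. Markov's inequality for the resulting supermartingale gives
$$\sum_k\mathbb E_kU_k\le2\sum_kU_k+2\iota$$
except with probability $e^{-\iota}$. The top block has level $l$ with probability $q_l$, so Lemmas 1 and 3(b) prove (a).

Let $F$ be the number of refuted phases in the stage. Then $F\le\rho^2T+1\le2\rho^2T$, and also $F\lesssim S+1$ by Lemma 1. As $\rho^2w\le1$,
$$\text{the stage has at most }2T/w+F\le4T/w\text{ phases.} \tag{5}$$
If $d=0$, all scores vanish and (b) follows from the bound on $F$. Assume $d\ge1$, so that $w\ge2$.

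Let $Y_k=0$ if the top level of phase $k$ is not $l$. Otherwise let $Y_k$ be the score of the completed window if the phase is quiet, and the actual score if it is not. Then $|W_l-\sum Y_k|\le3\kappa F$. By (5) and Freedman's inequality, $|\sum(Y_k-\mathbb E_kY_k)|\le\nu_l$ except with probability $2e^{-\iota}$. We take a union bound over the at most $(m+1)^2$ pairs of a stage and a level.

There are three kinds of phases.

- A quiet phase has $\mathbb E_kY_k=q_lv_k\pm T^{-4}$, with $v_k$ as in Lemma 3(c).
- Any other phase with no switch in its window has $|\mathbb E_kY_k|\le3\kappa T^{-4}$, by Lemma 3(a).
- A phase with a switch in its window has $|\mathbb E_kY_k|\le3\kappa q_l$. There are at most $S+F$ of these, because the windows of unrefuted phases are disjoint.

Consequently
$$\Big|W_l-q_l\sum_{\text{quiet}}v_k\Big|\le\nu_l+O(\kappa)(F+q_lS+1). \tag{6}$$

If $W_l>\rho^2T+\nu_l$, then (6), (a) and $F\lesssim S+1$ give $\rho^2T\lesssim S+1$. The same conclusion holds if $F\ge\rho^2T$. This proves (b).

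In all cases $W_l\le\rho^2T+\nu_l+3\kappa$. Together with (6), $F\le2\rho^2T$ and $X_l\lesssim\sum v_k$, this proves (c). ∎

*Proof of Theorem 1* Let $\bar\rho$ be the final rate. On the event of Lemma 4,
$$\bar\rho T\lesssim B+\sqrt{(S+1)T}. \tag{7}$$
The rates of all stages sum to at most $2\bar\rho$. A stage with $\rho\ge1/2$ costs at most $2T\le4\rho T$. In any other stage we bound the two terms of Lemma 2.

For the first term, charge each block, when it starts, its full length times the $\varepsilon_j$ of its level. By (1) and (5), the expected total is $\lesssim\rho T$, given that the stage is reached.

For the second term, fix $l$ and consider a round with $z_l>0$. Let $n$ be the least power of two with $n\delta_l^2>\kappa$, so that $n\delta_l^2\le2\kappa$. Let $I$ be the block of length $\min\{n,w\}$ containing the round.

*Case 1: $I$ contains a switch.* The distance $a$ from the round to a different segment is at most $n$, so $z_l\le\sqrt{2\kappa/a}$. On a segment of length $s$, the sum of $a^{-1/2}$ is at most $4\sqrt s$. These rounds therefore contribute $\lesssim\sqrt{(S+1)T}$.

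*Case 2: $I$ contains no switch and $n\le w$.* The blocks of this kind are determined at the start of the phase. They are disjoint, because nested blocks without a switch have the same $\delta_l$ and hence the same $n$.

By (3), each such block that starts contributes at most $n\delta_l\le2\kappa/\delta_l\lesssim q_l/\rho$. By Lemma 3(a), the phase is refuted within it with probability at least $q_l/2$. The stage has at most $2\rho^2T$ refutations. Given that the stage is reached, the expected contribution is thus $\lesssim\rho T$.

*Case 3: $I$ contains no switch and $n>w$.* The phase is quiet. Let $\Sigma$ be the total contribution of these rounds. By Cauchy–Schwarz with (5), and separately by (3),
$$\Sigma\le2\sqrt{TX_l},\qquad\Sigma\lesssim q_lX_l/\rho. \tag{8}$$
Lemma 4(a) gives $\Sigma\lesssim(S+1)T/B$.

If $d\ge1$, consider the largest term in Lemma 4(c). If it is $\rho^2T$, then $\Sigma\lesssim\rho T$. If it is $q_lS$, then $\Sigma\lesssim\sqrt{ST}$. Otherwise $q_lX_l^2\lesssim T/w$, and (8) gives
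$$\Sigma^3\lesssim\frac{Tq_lX_l^2}{\rho}\lesssim\frac{T^2}{w\rho}\le\frac{2T^3}{Bd}+2(\rho T)^3 .$$
The last step uses $1/w\le2/d+2\rho^2$, $\rho\ge B/T$ and $\rho^2T\ge1$.

Now sum over levels and stages and apply (7). The failure event of Lemma 4 contributes $\lesssim1$. Since $T/B\le B$, Jensen's inequality in $S$ and the trivial bound $\mathrm{Reg}\le T$ finish the proof. ∎

*Proof of Theorem 2* A schedule has between $1/\rho$ and $3N^2/\rho$ moves, and its total gap is at most $3Nh$. The expected number of audit rounds is $\lesssim\mathbb E\bar\rho T$, where $\bar\rho$ is again the final rate. The scheduled rounds in the last phase of a stage cost $\lesssim1/\rho\le\rho T$. We bound the regret $G$ of the stage's other scheduled rounds in two ways, using mean payoffs and the event of Lemma 1.

*First bound.* Consider a finished phase without a switch. Put $e(y)=|r_P(y)-\hat r(y)|$ and $Q=\sum_yn_k(y)e(y)^2$. By (2), $\min\{1,Q\}\lesssim U_k$.

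Let $\Gamma$ be an optimal simple cycle for $P$. Its gap is at least $g_y\ge\varepsilon_y-\rho$ for each $y\in\Gamma$. Since $n_k(y)\ge1/\varepsilon_y$,
$$|\Gamma|(V_P^*-\hat V^*)\le\rho+\sum_{y\in\Gamma}\Big(e(y)-\frac{\varepsilon_y}N\Big)\le\rho+N\sum_y\frac{e(y)^2}{\varepsilon_y}\le\rho+NQ.$$
Using $e\le\rho+e^2/\rho$, the errors $e(y)$ along the schedule sum to at most $3N^2+Q/\rho$. No round costs more than 1, so the scheduled rounds of the phase cost $\lesssim1+U_k/\rho$. This also holds for a phase with a switch. There are at most $\rho T$ finished phases, and hence
$$G\lesssim\rho T+(S+1)/\rho. \tag{9}$$

*Second bound.* For a scheduled round $t$, let $e_t=\|P_t-\hat P\|_2$, the norm being taken over all words and replies. Suppose the audit coin preceding this move is tossed in round $s$. Because $d\ge2h-1$, both $P_{s+h-1}$ and $P_{s+2h-1}$ are already determined. The increment of $W$ therefore has conditional mean
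$$\frac\rho N\big\langle P_{s+h-1}-\hat P,\ P_{s+2h-1}-\hat P\big\rangle .$$
This equals $\rho e_t^2/N$ unless $[s,s+3h]$ contains a switch. That happens for at most $3hS$ tosses, and the difference is then at most $4\rho$.

The increments are bounded by 2 and have conditional second moment at most $4\rho$. Also $\sqrt{\rho T}\le\rho^2T$. By Freedman's inequality, with probability $1-O(1/T)$, at the end of every phase
$$\Big|W-\frac\rho N\sum_te_t^2\Big|\le6\iota\rho^2T+12\rho hS, \tag{10}$$
where the sum runs over the scheduled rounds of the stage so far.

Before the last phase we have $W\le7\iota\rho^2T$, so $\sum e_t^2\lesssim\rho T+S$. The regret of a scheduled round exceeds its gap by at most $2\sqrt K e_t$. By Cauchy–Schwarz,
$$G\lesssim\rho T+\sqrt{ST}+\sqrt\rho\,T. \tag{11}$$

*The final rate.* A finished phase visits every word, so (2) gives $e_t^2\lesssim U_k$ throughout it. Thus $\rho\sum e_t^2\lesssim S+1$. By (10), doubling requires $\rho^2T\lesssim S+1$. Hence $\bar\rho T\lesssim T^{2/3}+\sqrt{(S+1)T}$.

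Combine (9) and (11) using
$$\min\{\sqrt\rho\,T,\ (S+1)/\rho\}\le(S+1)^{1/3}T^{2/3}.$$
Since $S+1\le T$, the remaining terms are $\lesssim(S+1)^{1/3}T^{2/3}$ as well. Summing over stages and applying Jensen's inequality completes the proof. ∎

## 6 Lower bounds in the prisoner's dilemma

We use the unscaled payoffs of Sect. 3.3. Auxiliary notation in this section is independent of Sects. 4 and 5.

**Theorem 3** *Let $\sqrt T\le B\le T$ and let $1\le L<T$ be an integer. Suppose a learner has regret at most $B$ against every stationary strategy $\mathrm{TFT}_p\mathrm{Bully}_{1-p}$. Then some $(L,d)$-opponent using only these strategies forces*
$$\mathrm{Reg}\ge c\,\Phi(B,L,d)/\ln^3T,$$
*where $c>0$ is an absolute constant.*

**Theorem 4** *Let $1\le B\le T$. Suppose a learner has regret at most $B$ against every stationary strategy in the memory-$h$ prisoner's dilemma.*

*(a) If $d\le2h-2$, some $(4B,d)$-opponent forces $\mathrm{Reg}\ge T/(4h)$.*

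*(b) If $h\ge3$ and $d\le2^{h-1}-2$, some $(B^{3/4},d)$-opponent forces $\mathrm{Reg}\ge c_hT/(B^{1/4}\ln^3T)-1$, where $c_h>0$ depends only on $h$.*

### 6.1 A camouflaged opponent

The opponent varies its behavior at a single situation, visits to which we call *probes*. There it cooperates with probability $p_0+\theta$, where $p_0=1/3-\epsilon/2$. The *null* opponent has $\theta\equiv0$.

A persistent offset $\theta=\pm\epsilon$ gradually shows in the replies. Our opponent computes the bias that an observer would infer from them, and cancels it with impulses that are rarer, shorter and larger. These impulses leak information too, and are canceled in turn.

*Parameters.* Fix integers $n,R\ge1$ with $R\sqrt n\le2B$. Put $\sigma^2=c_1/((1+d/n)\ln^3T)$ for a small absolute constant $c_1$. Let $J\ge1$ be the least integer with $R\sigma\sqrt{n2^J}\ge16B$. Set
$$\epsilon=\sigma/\sqrt{n2^J},\qquad M=Rn2^J,\qquad\Lambda=10\ln(M+T).$$
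Then
$$16B\le\epsilon M\le32B,\qquad\frac{R\sigma^2}{32B}\le\epsilon\le\frac{R\sigma^2}{16B}. \tag{12}$$
Since $2^J\le M\le(32T/\sigma)^2$, both $J$ and $\Lambda$ are $O(\ln(T/c_1))$. By the choice of $c_1$ we may therefore assume that
$$\sigma^2(1+d/n)J^2\Lambda\ \text{ is below any prescribed absolute constant.} \tag{13}$$

*Information.* Let $y_k\in\{0,1\}$ indicate cooperation at probe $k$. Let $\mathcal Y_k$ be generated by $y_1,\dots,y_k$, all the learner's coins, and the replies at other situations, which can be drawn in advance. The round of probe $k+1$ is $\mathcal Y_k$-measurable. After round $T$ we let the learner keep probing, so that all $y_k$ are defined.

*The opponent.* In round $t$ it uses the offset $\theta_b$ with index $b=\lfloor k(t)/n\rfloor$, where $k(t)$ counts the probes through round $t-1-d$. Put $\theta_b=0$ for $b\ge R2^J$. For $0\le b<R2^J$, let $\lambda_b$ be the largest power of two that divides $b$ and is at most $2^J$, and let $\epsilon_b=\sigma/\sqrt{n\lambda_b}$.

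- If $\lambda_b=2^J$, then $b$ is a *root*. Draw $\theta_b=\pm\epsilon$ with probability $1/16$ each, and $\theta_b=0$ otherwise.
- Otherwise $b$ has *parent* $a=b-\lambda_b$. If $\theta_a\ne0$, put $\theta_b=\theta_a$. If $\theta_a=0$, let $u_b=\mathbb E[\theta_a\mid\mathcal Y_{bn}]$. Put $\theta_b=-\mathrm{sgn}(u_b)\epsilon_b$ with probability
$$\min\Big\{\alpha_b,\ \frac{|u_b|}{\epsilon_b\Pr(\theta_a=0\mid\mathcal Y_{bn})}\Big\},\qquad\text{where }\alpha_b=\frac{\lambda_b}{8J2^J},$$
and $\theta_b=0$ otherwise.

The first $bn$ probes use indices below $b$. By Bayes' rule, the conditional quantities above depend only on the rounds and replies of those probes. The opponent is thus well defined and has lag $d$.

Call $b$ *current at $k$* if it is used in a round preceded by exactly $k$ probes. In that case $0\le k-bn<n+d$.

**Lemma 5** *The opponent makes at most $R$ switches in expectation. With probability at least $1-6(M+T)^{-8}$, for every $k$ and every $b<R2^J$ current at $k$,*
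$$\Pr(\theta_b=\epsilon\mid\mathcal Y_k)\ge\tfrac1{32},\qquad\Pr(\theta_b=0\mid\mathcal Y_k)\ge\tfrac12, \tag{14}$$
$$|\mathbb E[\theta_b\mid\mathcal Y_k]|\le4\epsilon^2\sqrt{(k-bn)\Lambda}. \tag{15}$$

*Proof* Say that an *impulse starts at* $c$ if $\theta_c$ is nonzero and not inherited from a parent. Denote this event by $I_c^\pm$, according to the sign. The impulse lasts over the indices $[c,c+\lambda_c)$, which are $c$ and its descendants, and it causes at most two switches. The expected number of impulses is at most $R/8+\sum_b\alpha_b=R/8+R/16$, the sum being over non-roots. This proves the first claim.

Let $b_k$ be the index used at probe $k+1$, with $b_{-1}=0$. Put
$$\beta_k=\mathbb E[\theta_{b_k}\mid\mathcal Y_k],\qquad\eta_k=\frac{y_{k+1}-p_0-\beta_k}{(p_0+\beta_k)(1-p_0-\beta_k)} .$$
The $\eta_k$ are martingale differences bounded by 5. For any function $f$ of $\theta_0,\dots,\theta_b$ with $bn\le k$, Bayes' rule reads
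$$\mathbb E[f\mid\mathcal Y_{k+1}]=\mathbb E[f\mid\mathcal Y_k]+\mathrm{Cov}(f,\theta_{b_k}\mid\mathcal Y_k)\,\eta_k. \tag{16}$$

Call $b<R2^J$ *live at $k$* if $bn\le k$ and $b_{k-1}<b+\lambda_b$. Current indices below $R2^J$ are live, and so are the ancestors of a live index.

*Step 1: no single impulse is exposed.* Until a probe uses an index at least $c$, the coin of index $c$ has influenced no reply. Up to then, $I_c^+$ and $I_c^-$ have conditional probability $1/16$ each if $c$ is a root, and at most $\alpha_c$ in total otherwise. Afterwards, as long as $c$ is live, (16) shows that these probabilities are multiplied by
$$\Pi^\pm_{c,k}=\prod_{j<k:\ c\le b_j<c+\lambda_c}\big(1+(\pm\epsilon_c-\beta_j)\eta_j\big).$$
This product has at most $n\lambda_c+d$ factors.

Let $\tau$ be the first $k$ at which one of these products leaves $[1/2,2]$. A nonzero $\theta_b$ comes from a single impulse, started at its root or at one of at most $J$ other indices on its ancestral path. Also $\alpha_c\epsilon_c^2=\epsilon^2/(8J)$. Hence, for $k<\tau$ and $b$ live at $k$, the bounds (14) hold and
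$$\mathbb E[\theta_b^2\mid\mathcal Y_k]\le2\big(\epsilon^2/8+\epsilon^2/8\big)=\epsilon^2/2. \tag{17}$$

In particular $|\beta_j|\le\epsilon\le\epsilon_c$ for $j<\tau$. Up to time $\tau$, each factor therefore has the form $1+u$, where $u$ is a martingale difference with $|u|\le10\epsilon_c$. In each product the squares of these bounds sum to at most $100\sigma^2(1+d/n)$.

Apply Azuma's maximal inequality, the bound $|\ln(1+u)-u|\le u^2$, and (13). Each product stays in $[1/2,2]$ through time $\tau$, except with probability $2e^{-\Lambda}$. Thus $\tau=\infty$ except with probability $4Me^{-\Lambda}$.

*Step 2: the bias is canceled.* For $k<\tau$ and $b$ live at $k$, (16) and (17) bound the next increment of $\mathbb E[\theta_b\mid\mathcal Y_k]$ by $5\epsilon^2/2$. Apply Azuma's inequality to these stopped martingales. Except with a further probability $2M(M+d)e^{-\Lambda}$,
$$\big|\mathbb E[\theta_b\mid\mathcal Y_k]-\mathbb E[\theta_b\mid\mathcal Y_{bn}]\big|\le4\epsilon^2\sqrt{(k-bn)\Lambda} \tag{18}$$
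whenever $b$ is live at $k$.

We show by induction that $\mathbb E[\theta_b\mid\mathcal Y_{bn}]=0$. This is clear for roots. Otherwise the parent $a$ is live at $bn$. The induction hypothesis and (18) give $|u_b|\le4\epsilon^2\sqrt{n\lambda_b\Lambda}$. By (14) for $a$, and by (13),
$$\frac{|u_b|}{\epsilon_b\Pr(\theta_a=0\mid\mathcal Y_{bn})}\le8\sigma\sqrt\Lambda\,\frac{\lambda_b}{2^J}\le\alpha_b .$$
So the cap $\alpha_b$ is inactive, and the new impulse cancels $u_b$ exactly. Now (18) is (15). ∎

### 6.2 Proofs of the lower bounds

We compare the camouflaged opponent with the null one. By the chain rule, the Kullback–Leibler divergence between their records, up to any bounded stopping time, is at most $6\,\mathbb E\sum_k\beta_k^2$, summed over the recorded probes. With at most $M$ probes, the failure event of Lemma 5 contributes at most $36(M+T)^{-7}<1/64$ to this bound. If the rest is at most $1/64$, Pinsker's inequality bounds the total variation distance by $1/8$.

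*Proof of Theorem 3* The term $\sqrt{LT}$ is classical. Cut time into $L+1$ intervals of length about $s=T/(L+1)$. In each, use $p=1/3\pm c'/\sqrt s$ with an independent sign and a small constant $c'$. By Pinsker's inequality, the learner takes the wrong action in each round with probability bounded away from zero. Its regret is therefore of order at least $T/\sqrt s$.

For the other term, use the camouflaged opponent with the action C as the probe and with
$$n=d+1,\qquad R=\big\lfloor\min\{L,\ (B^2/d)^{1/3},\ B\}\big\rfloor .$$
Then $1\le R\le L$ and $R\sqrt n\le2B$. Against the null opponent each probe costs $3\epsilon/2$. By (12), the learner then makes $M$ probes by round $T$ with probability at most $1/24$.

Stop the record just before probe $M$. Since $k-bn\le2d$ for current indices, (15) and (12) give
$$6\sum_k\beta_k^2\le192M\epsilon^4d\Lambda\le\tfrac32\sigma^6\Lambda\,\frac{R^3d}{B^2}\le\frac1{64}.$$
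So against the camouflaged opponent, with probability at least $1/2$, the conclusions of Lemma 5 hold and fewer than $M$ probes are made by round $T$.

Fix a round $t$. For $k<M$, let $E_k$ be the event that exactly $k$ probes precede round $t$ and that (14) holds for the index in use. These events are disjoint and have total probability at least $1/2$. Moreover $E_k\in\mathcal Y_k$, and on $E_k$ the action in round $t$ is determined by $\mathcal Y_k$.

Playing D loses $3\epsilon/2$ if the offset is $\epsilon$, and playing C loses $3\epsilon/2$ if it is $0$. Thus every round has expected regret at least $3\epsilon/128$. By (12), $\mathrm{Reg}\ge cRT/(B\ln^3T)$. The better of the two opponents proves the theorem. ∎

*Proof of Theorem 4* (a) Let $x=\mathrm{CD}^{h-1}$. Consider strategies that cooperate with probability $p$ at $x$ and defect at all other words. For $p=1/4$ the optimal value is 1, and every C costs at least $1/4$. The learner therefore plays C at most $4B$ times in expectation, and its expected total payoff is at most $T$.

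The opponent draws $p$ uniformly from $\{0,1/2\}$ at the start. It redraws in round $t+2h-1$ whenever the learner plays C in round $t$. This is permitted because $d\le2h-2$.

An occurrence of $x$ that starts in round $t$ is answered in round $t+h-1$. The next occurrence is answered no earlier than round $t+2h-1$. So each draw answers at most one occurrence, and the observed play has exactly the same law as for $p=1/4$. In particular $\mathbb ES\le4B$, and the learner's expected payoff is at most $T$.

Which draw is in force in round $t$ is decided by the actions through round $t-2h+1$. That draw cannot have influenced those actions, since a draw that has answered is replaced within $h$ rounds. It therefore equals $1/2$ with probability $1/2$. In that case, repeating $x$ earns $1+1/(2h)$ per round. Hence $\mathrm{Reg}\ge T/(4h)$.

(b) The de Bruijn graph has a Hamiltonian cycle. Bypassing the vertex $\mathrm D^{h-1}$, by the edge from $\mathrm{CD}^{h-2}$ to $\mathrm D^{h-2}\mathrm C$, gives a simple cycle $\Gamma$ of length $\gamma=2^{h-1}-1>d$. Let the probed situation be an edge $x$ of $\Gamma$ that ends in D. Its mean payoff is $2-3\epsilon/2+3\theta$.

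Choose the other cooperation probabilities so that the remaining edges of $\Gamma$ and the loop $\mathrm D^h$ have mean payoff 2, while all other edges have mean payoff 1. Call the latter edges *costly*. Use the camouflaged opponent with $n=1$ and $R=\lfloor B^{3/4}\rfloor$.

Call a probe *early* if it comes at most $d$ rounds after the previous one. Since $d<\gamma$, a costly edge lies between the two. Against the null opponent the optimal value is 2, each probe costs $3\epsilon/2$, and each costly edge costs 1.

Stop the record just before probe $M$ or early probe $\lceil16B\rceil$, whichever comes first. Under the null opponent this happens by round $T$ with probability at most $1/24+1/16$.

If probe $k+1$ is not early, then $b_k=k$, and (15) gives $\beta_k=0$. If it is early, then $\beta_k^2\le16\epsilon^4d\Lambda$. By (12) and (13),
$$6\sum_k\beta_k^2\le1536B\epsilon^4d\Lambda\le\sigma^8d\Lambda\le\frac1{64}.$$
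As in the previous proof, it follows that in each round the offset equals $\epsilon$ with probability at least $1/64$. The optimal value is then at least $2+3\epsilon/(2\gamma)$, and it is always at least 2.

On the event of Lemma 5, every probe has $\beta_k\le4\epsilon^2\sqrt{d\Lambda}\le\epsilon/2$, and so has conditional mean payoff at most 2. The learner's expected total payoff is thus at most $2T+1$. Hence $\mathrm{Reg}\ge3\epsilon T/(128\gamma)-1$, and (12) completes the proof. ∎

### 6.3 Summary of the bounds

**Corollary 1** *The following hold up to factors polynomial in $N$, $K$ and $\ln T$.*

*(a) In episodic games with lag $d\ge1$, regret $\sqrt{LT}+B$ is attainable for all $L$ at once with $B=T^{3/4}d^{-1/4}$. In the prisoner's dilemma, no smaller $B\ge\sqrt T$ suffices.*

*(b) In the memory-$h$ prisoner's dilemma with fixed $h$ and $2h-1\le d\le2^{h-1}-2$, regret $(L+1)^aT^{1-a}$ is attainable for all $L$ at once if and only if $a\le1/3$.*

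*Proof* Attainability follows from Theorems 1 and 2.

For the converse in (a), take $L=\lfloor(B^2/d)^{1/3}\rfloor$ in Theorem 3. This gives
$$T/(Bd)^{1/3}\lesssim B+\sqrt T\,B^{1/3}d^{-1/6}.$$
Whichever term on the right dominates, $T^3\lesssim B^4d$.

For (b), we may assume $0<a\le1/2$. Take $B=T^{1-a}$, up to logarithmic factors, in Theorem 4(b). Comparing powers of $T$ gives $-(1-a)/4\le3a(1-a)/4-a$. This is $(3a-1)(a+1)\le0$. ∎

Theorem 3 also applies to every algorithm with stationary regret of order $\sqrt T$, including those of [4, 18, 19]. At lag 1 and up to logarithms, $T^{1/3}$ switches cost such an algorithm $T^{5/6}$. The same number of switches fixed in advance would cost those three algorithms only $T^{2/3}$.

## 7 Conclusions and future work

Whether a learner can find its own rate of drift exploration depends on how quickly the opponent reacts. In both of our models it can do so in every game exactly when it has time to put any question twice. Theorems 1 and 3 give the resulting trade-off in episodic games for every lag. Theorems 2 and 4 locate the threshold at $d=2h-1$ for opponents that reply to the learner's last $h$ actions.

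Several limitations remain. The polynomial factors in the size of the game are not optimized, and we report no experiments. Without restarts, we have not determined the optimal exponent for lags above $2^{h-1}-2$. Nor do we cover, in that setting, opponents such as Pavlov whose replies also depend on their own past moves. Extending the threshold to general communicating MDPs is the natural next step.
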